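\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Loss functions under which every improved estimator of the scale parameter remains improved in scale mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a condition of Iliopoulos on the loss, Kubokawa-type improved estimators of a scale parameter remain improved in scale mixture models after multiplication by a constant. We ask whether this is true of \emph{every} improved estimator of the form $\varphi(X/S)S$, with no condition on $\varphi$. The losses in question are those with $tL'(t)$ proportional to $t^a-t^b$, $a>b$, or to $t^b\ln t$. For scale mixtures of normal distributions, the answer is affirmative for all mixing distributions and sample sizes if and only if $1\le a-b\le2$. This range contains the entropy, quadratic and symmetric losses. Under Brown's loss the answer is negative for every multivariate $t$ distribution. For scale mixtures of exponential distributions it is negative under every one of these losses. The results are applied to the estimation of the entropy.
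\end{abstract}
{\footnotesize\noindent{\bf Keywords:} decision theory, improved estimation of a scale parameter, scale mixture model, robustness of dominance, Brown's loss, renewal measure}

\section{Introduction}

Stein (1964) showed that the usual estimator of a normal variance can be improved by using the sample mean. Other losses and other improved estimators were treated by Brown (1968), Brewster and Zidek (1974), Strawderman (1974) and Kubokawa (1994). See Maruyama (2026) for a recent contribution. This paper concerns what happens to such improvements when the scale is mixed.

Let $\rho>0$ be an unobserved random variable with known distribution $G$. Given $\rho$, the statistics $S$ and $X$ are independent, $V=S/(\rho\sigma)$ has the gamma distribution with shape $m$ and scale 1, and $Z=X/(\rho\sigma)$ has density $h(x;\theta)$ with $\theta=\lambda/\rho$. We consider two cases:
\begin{description}
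\item (N) $m=n/2$, $h(\cdot;\theta)$ is the noncentral $\chi^2_p(\theta)$ density, and $\lambda=\|\mu\|^2/\sigma$;
\item (E) $m=n-1$, $h(x;\theta)=e^{\theta-x}I(x>\theta)$, and $\lambda=n\mu/\sigma$.
\end{description}
Up to constant factors in $S$ and $X$, these are the scale mixtures of normal and of exponential distributions of Kourouklis (2026, Examples 2.1 and 2.2). They include the multivariate $t$ and Lomax distributions. The case $\rho=1$ wp1 is called the degenerate model.

An estimator $\delta$ of $\sigma$ incurs loss $L(\delta/\sigma)$. Let $\delta_{01}=c_{01}S$ be the best multiple of $S$ in the degenerate model and $\delta_0$ the best multiple under $G$. With $W=X/S$, consider
\begin{equation}\label{class}
\delta_\varphi=\varphi(W)\,\delta_{01},
\end{equation}
where $\varphi$ is positive and measurable, and $\varphi(w)=1$ for $w\le0$. Suppose that $L$ satisfies Iliopoulos's condition (see Bobotas et al., 2012),
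\begin{equation}\label{ilio}
L'(xy)=\lambda_1(x)L'(y)+\lambda_2(y)L'(x),\qquad x,y>0,
\end{equation}
for some functions $\lambda_1,\lambda_2$. Then $\delta_0=c_\tau\delta_{01}$ for a constant $c_\tau$ depending only on $G$ and $L$. For losses convex in $t$ or in $\ln t$, Kourouklis (2026, Theorem 2.5) proved that $c_\tau\delta_\varphi$ improves on $\delta_0$ whenever $\delta_\varphi$ satisfies Kubokawa's sufficient conditions in the degenerate model. This extends results of Petropoulos and Kourouklis (2005) for the entropy and quadratic losses. For (N) and the entropy loss, Maruyama and Strawderman (2013, Theorem 3.1) reached the same conclusion for every improved estimator with nondecreasing $\varphi$.

Monotonicity of $\varphi$ is essential in these arguments, but an improved estimator need not be monotone. We therefore ask whether the reduction to the degenerate model holds for dominance itself. Say that \emph{$G$ preserves improvement} if, whenever $\delta_\varphi$ improves on $\delta_{01}$ in the degenerate model, $c_\tau\delta_\varphi$ improves on $\delta_0$ under $G$. To our knowledge this property has not been studied.

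The losses satisfying \eqref{ilio} are indexed by two exponents $a\ge b$ (Lemma \ref{losses}). Set $r=a-b$. Our results are as follows.
\begin{description}
\item (i) In (N), if $1\le r\le2$, every $G$ preserves improvement (Theorem \ref{suff}).
\item (ii) In (N), if $r<1$, no non-degenerate $G$ with $E\rho^{-m-1}<\infty$ does (Theorem \ref{small}). If $r>2$ and $m+b\ge1$, some two-point $G$ does not. Theorem \ref{char} gives a necessary and sufficient condition for all values of $m$, $a$ and $b$.
\item (iii) In (E), whatever $r$ is, no non-degenerate $G$ with $E\rho^{a-1}<\infty$ does (Theorem \ref{expo}).
\end{description}
The entropy and quadratic losses have $r=1$, the symmetric loss $t+1/t-2$ has $r=2$, and Brown's loss $(\ln t)^2$ has $r=0$. Thus (i) removes the monotonicity assumption from the theorem of Maruyama and Strawderman and extends it to other losses. By (ii) and (iii), that assumption cannot be removed in general.

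The reason for (i) is a property of the normal model itself. When $1\le r\le2$, improvement alone forces a suitable bias to be increasing in the noncentrality, however irregular $\varphi$ is (Proposition \ref{bias}). Sections \ref{secN} and \ref{secE} treat (N) and (E), and Section \ref{secH} treats the entropy.

\section{Estimation of the scale parameter in scale mixtures of normal distributions}\label{secN}

Statements in this section hold in both models unless they are restricted to (N). We assume that $L$ is continuously differentiable, $L(1)=0$, $L'(t)$ has the sign of $t-1$, and \eqref{ilio} holds. Put $\psi(t)=tL'(t)$. The letter $C$ denotes constants that may change from line to line.

\begin{lem}\label{losses}
There are real numbers $a\ge b$ such that, with $r=a-b$ and up to a positive factor,
\[
\psi(t)=(t^a-t^b)/r\quad\text{if } r>0,\qquad \psi(t)=t^b\ln t\quad\text{if } r=0 .
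\]
\end{lem}
\begin{proof}
Let $f(x)=L'(e^x)$. Averaging \eqref{ilio} with the equation obtained by interchanging $x$ and $y$ gives $f(x+y)=A(x)f(y)+A(y)f(x)$ for some $A$, which is continuous because $f$ is. The nonzero continuous solutions of this sine addition law are $C(e^{ux}-e^{vx})$ and $Cxe^{ux}$, with complex $C,u,v$ (Stetk\ae r, 2013, Chapter 4). Since $f$ is real and has only one zero, the exponents are real.
\end{proof}

We take the factor to be 1. Let $f_c(t)=(t^c-1)/c$ and $f_0(t)=\ln t$, so that $rL=f_a-f_b$. Direct calculation, followed by integration in $y$, gives
\begin{equation}\label{ident}
\psi(xy)=x^a\psi(y)+\psi(x)y^b,\qquad L(xy)=L(x)+x^aL(y)+\psi(x)f_b(y).
\end{equation}
Inspection of the limits $t\to0$ and $t\to\infty$ gives
\begin{equation}\label{bound}
t^a+t^b+|\psi(t)|+|f_a(t)|+|f_b(t)|\le C\{1+L(t)\}.
\end{equation}
Throughout we assume that
\[
\beta=m+b>0\qquad\text{and}\qquad EL(\rho)<\infty ,
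\]
so that multiples of $S$ have finite risk. Write $Y=c_{01}V$. The constants $c_{01}$ and $c_\tau$ are determined by $E\psi(Y)=0$ and $E\psi(c_\tau\rho)=0$.

Let $E_\theta$ denote expectation in the degenerate model with $\lambda=\theta$, and set
\[
RD_1(\theta)=E_\theta\{L(Y)-L(Y\varphi(W))\},\qquad B(\theta)=E_\theta\{Y^bf_b(\varphi(W))\}.
\]
Here $RD_1$ is the risk saved by $\delta_\varphi$ in the degenerate model. The function $B$ is the change in the mean of $\ln\delta$ if $b=0$, and of $\delta/\sigma$ if $b=1$. Since $Y^cf_c(\varphi)=f_c(Y\varphi)-f_c(Y)$, \eqref{bound} shows that if $RD_1\ge0$ then
\begin{equation}\label{abs}
\sup_\theta E_\theta\{Y^c|f_c(\varphi(W))|\}<\infty,\qquad c=a,b .
\end{equation}
For a constant $c>0$, the loss of $c\delta_\varphi$ under $G$ is $L(c\rho Y\varphi(W))$. By \eqref{ident}, the risk of $c\delta_{01}$ minus that of $c\delta_\varphi$ is then
\begin{equation}\label{RD}
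RD(\lambda)=E\{(c\rho)^aRD_1(\lambda/\rho)\}-E\{\psi(c\rho)B(\lambda/\rho)\}.
\end{equation}
For the entropy loss, a decomposition of this kind is used by Maruyama and Strawderman (2013).

The sign of the last term in \eqref{RD} will be governed by $\Lambda(s)=E\{\psi(Y)V^s\}/E\{Y^bV^s\}$. With $R(x)=\Gamma(x+r)/\Gamma(x)$ and $\Psi$ the digamma function,
\[
\Lambda(s)=\frac{R(\beta+s)-R(\beta)}{rR(\beta)}\quad(r>0),\qquad \Lambda(s)=\Psi(\beta+s)-\Psi(\beta)\quad(r=0).
\]
There is a measure $U$ on $[0,\infty)$, of infinite total mass, such that
\begin{equation}\label{U}
\int e^{-st}\,U(dt)=1/\Lambda(s),\qquad \operatorname{Re}s>0 .
\end{equation}
Indeed, for $r>0$ let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ with $e^{-\xi}\sim\mathrm{Beta}(\beta,r)$. Then $Ee^{-s\xi}=1/\{1+r\Lambda(s)\}$, so $U$ is the renewal measure
\begin{equation}\label{renewal}
U(dt)=r\sum_{j\ge1}\Pr(\xi_1+\dots+\xi_j\in dt).
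\end{equation}
For $r=0$, $\Lambda$ is a Bernstein function, and the reciprocal of a positive Bernstein function is completely monotone (Schilling et al., 2012, Chapter 3).

We will twice use Landau's theorem (Widder, 1941, Chapter II, Theorem 5b). It states that if the Laplace transform of a nonnegative measure on $[0,\infty)$ continues analytically along the real axis to $(s_0,\infty)$, then the integral converges there and equals the continuation.

Part (a) of the next lemma is closely related to known facts on scale functions of Lamperti-stable processes (Kyprianou and Rivero, 2008; Caballero et al., 2010). We include a direct proof.

\begin{lem}\label{cm}
(a) If $1\le r\le2$, then $s/\Lambda(s)$ is completely monotone on $(0,\infty)$.

(b) If $r<1$, or if $r>2$ and $\beta\ge1$, it is not.
\end{lem}
\begin{proof}
For $r>0$, $s/\Lambda(s)$ is a positive multiple of $1/Q(s)$, where $Q(s)=\{R(\beta+s)-R(\beta)\}/s$.

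(a) We have $Q=1$ for $r=1$ and $Q(s)=s+2\beta+1$ for $r=2$. Let $1<r<2$. Then $R(x)=xg(x+1)$, where, by the beta integral and an integration by parts,
\[
g(y)=\frac{\Gamma(y+r-1)}{\Gamma(y)}=\int_0^\infty(1-e^{-yt})\nu(t)\,dt,\qquad
\nu(t)=\frac{(r-1)e^{-(r-1)t}}{\Gamma(2-r)(1-e^{-t})^{r}} .
\]
Put $\nu_1(t)=e^{-(\beta+1)t}\nu(t)$ and $\nu_2(t)=\int_t^\infty\nu_1(u)\,du$. Then
\[
Q(s)=g(\beta+1+s)+\beta\int_0^\infty e^{-st}\nu_2(t)\,dt,\qquad
Q'(s)=\int_0^\infty te^{-st}\{\nu_1(t)-\beta\nu_2(t)\}\,dt .
\]
Since $\nu$ is decreasing, $\nu_2\le\nu_1/(\beta+1)$. Hence $Q$ is a Bernstein function and $1/Q$ is completely monotone.

(b) If $r<1$, then $s/\Lambda(s)\to\infty$ as $s\to\infty$. Now let $r>2$ and $\beta\ge1$. The function $R$ is analytic on $(-r,\infty)$, has positive derivative on $(0,\infty)$, is nonpositive on $[-1,0]$, and vanishes at $0,-1,-2$. For $-2<x<-1$ we have $\Gamma(x)>0$, and $\Gamma(x+r)/\Gamma(1+r)$ decreases in $r\ge2$. Thus $R(x)/R(1)\le x(x+1)/2<1$ for such $x$. As $R(1)\le R(\beta)$, it follows that $1/Q$ is analytic at every real $s\ge-\beta-2$.

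If $1/Q$ were completely monotone on $(0,\infty)$, Landau's theorem would make it the Laplace transform of a nonnegative measure on all of $s\ge-\beta-2$, hence log-convex there. But its values at $s=-\beta,-\beta-1,-\beta-2$ are proportional to $\beta,\beta+1,\beta+2$, and $(\beta+1)^2>\beta(\beta+2)$.
\end{proof}

\begin{prop}\label{bias}\textit{(the degenerate model)}
In (N), assume that $s/\Lambda(s)$ is completely monotone. If $\delta_\varphi$ improves on $\delta_{01}$ in the degenerate model, then $B$ is negative and strictly increasing on $[0,\infty)$.
\end{prop}
\begin{proof}
By Lemma \ref{cm}, $r\ge1$. Let $d=EY^a=EY^b$. For $c=a,b$, let $V_c$ be a gamma variable with shape $m+c$, independent of $Z$, and write $M_cf(\theta)=E_\theta f(\varphi(Z/V_c))$. Then
\[
B=dM_bf_b,\qquad rRD_1=d(M_bf_b-M_af_a).
\]
By \eqref{abs}, $M_a|f_a|$ and $M_b|f_b|$ are bounded. Define $\gamma=RD_1+dM_aL$, with values in $(0,\infty]$. It is positive because $\varphi\ne1$ on a set of positive measure. Since $rL=f_a-f_b$,
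\begin{equation}\label{gam}
r\gamma=B-dM_af_b .
\end{equation}

Let $N\sim N_p(0,I)$ and, for $\|x\|^2=\theta$, define
\[
P_tF(\theta)=EF\big(\|e^{t/2}x+(e^t-1)^{1/2}N\|^2\big),\qquad t\ge0 .
\]
This is a Markov semigroup, and it maps the function $\theta\mapsto E_\theta k(Z)$ to $\theta\mapsto E_\theta k(e^tZ)$. Let $P$ be the average of $P_t$ over the distribution of $\xi$. Since $V_ae^{-\xi}$ is distributed as $V_b$, we have $PM_a=M_b$. Applying $P$ to \eqref{gam} gives $rP\gamma=PB-B$, and therefore
\[
B=P^jB-r\sum_{i=1}^jP^i\gamma .
\]
As $B$ is bounded, the series converges and $P^j\gamma\to0$. By \eqref{bound}, for each $\varepsilon>0$ there is a $C_\varepsilon$ with $|f_b|\le\varepsilon+C_\varepsilon L$. Hence
\[
|P^jB|=d\,|P^{j+1}M_af_b|\le d\varepsilon+C_\varepsilon P^{j+1}\gamma ,
\]
so $P^jB\to0$ pointwise. By \eqref{renewal},
\begin{equation}\label{pot}
B=-\int P_t\gamma\;U(dt)<0 .
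\end{equation}

By assumption, $s/\Lambda(s)$ is the Laplace transform of a nonnegative measure. By \eqref{U}, the distribution function $u$ of that measure is a density of $U$. Since $u$ is nondecreasing, for $v>0$,
\[
P_vB=-\int_v^\infty P_t\gamma\;u(t-v)\,dt\ \ge\ B .
\]
The Poisson mixture representation of $\chi^2_p(\theta)$ and \eqref{abs} show that $B$ is an entire function of $\theta$, bounded on $[0,\infty)$. We may thus differentiate $P_vB$ at $v=0$, which gives
\[
2\theta B''(\theta)+(p+\theta)B'(\theta)\ge0 .
\]
So $\theta^{p/2}e^{\theta/2}B'(\theta)$ is nondecreasing. It vanishes at 0, and hence $B'\ge0$. Finally, $B$ is not constant, because $B<0$ and $P^jB\to0$. Being analytic, it is strictly increasing.
\end{proof}

\begin{thm}\label{suff}\textit{(the non-degenerate model)}
In (N), let $1\le r\le2$ or, more generally, let $s/\Lambda(s)$ be completely monotone. Let $\delta_\varphi$ be any estimator \eqref{class} that improves on $\delta_{01}$ in the degenerate model. Then, for every $G$ and every $c\ge c_\tau$, $c\delta_\varphi$ improves on $c\delta_{01}$ under $G$, and
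\[
RD(\lambda)\ge E\{(c\rho)^aRD_1(\lambda/\rho)\}.
\]
The inequality is strict if $c>c_\tau$, or if $\lambda>0$ and $G$ is non-degenerate. In particular, every $G$ preserves improvement.
\end{thm}
\begin{proof}
We have
\[
-E\{\psi(c\rho)B(\lambda/\rho)\}=E\big\{\psi(c\rho)[B(c\lambda)-B(\lambda/\rho)]\big\}-B(c\lambda)E\psi(c\rho).
\]
For $\lambda>0$, both factors in the first expectation on the right have the sign of $c\rho-1$, by Proposition \ref{bias}. Also $B(c\lambda)<0$, and $c^{-b}E\psi(c\rho)$ is increasing in $c$ and vanishes at $c_\tau$. The inequality and its strictness now follow from \eqref{RD}. If $c=c_\tau$ and $G$ is degenerate, then $c\rho=1$ and there is nothing to prove.
\end{proof}

\begin{rem}[\textbf{robustness}]
Take $c=1$. Then every improved estimator of the normal model still improves on $\delta_{01}$, without any correction, for all $G$ with $c_\tau\le1$. Kourouklis (2026, Remark 2.2) obtains this for estimators satisfying Kubokawa's conditions.
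\end{rem}

\begin{rem}
In (N), if $\varphi$ is nondecreasing, then so is $B$, whatever the value of $r$. By \eqref{RD}, improvement by such an estimator is always preserved. The counterexamples below for (N) are therefore necessarily non-monotone.
\end{rem}

We turn to the converse. Replacing $(\rho,\sigma)$ by $(c_\tau\rho,\sigma/c_\tau)$, we assume in the rest of the proofs that $c_\tau=1$, that is, $E\psi(\rho)=0$. For $0<s<1/2$,
\begin{equation}\label{mom}
C^{-1}(1+\theta)^{-s}\le E_\theta Z^{-s}\le C(1+\theta)^{-s},\qquad\theta\ge0 .
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, note that $Z$ is stochastically at least $(\sqrt\theta+N(0,1))^2$ in (N), and is $\theta$ plus a standard exponential variable in (E). Fix $\alpha=1/15$, so that $6\alpha<1/2$, and write
\[
\omega(x)=x^{-\alpha}+x^{-3\alpha},\qquad \langle y\rangle=\max\{-1,\min(y,1)\}.
\]

\begin{lem}\label{pert}
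Let $\eta=\eta(S,X)$ satisfy $|\eta|\le C\omega(W)$ for $W>0$ and $\eta=0$ for $W\le0$. Set $\delta_\varepsilon=e^{\langle\varepsilon\eta\rangle}\delta_{01}$. Suppose that $-E\{\psi(Y)\eta\}\ge C^{-1}(1+\lambda)^{-\alpha}$ in the degenerate model, for all $(\mu,\sigma)$ with $\lambda\ge0$. Then, for all small $\varepsilon>0$, $\delta_\varepsilon$ has smaller risk than $\delta_{01}$ at all these points. Under any $G$ and at any point with $\lambda\ge0$, the risk of $\delta_{01}$ minus that of $\delta_\varepsilon$ is $-\varepsilon E\{\psi(\rho Y)\eta\}+O(\varepsilon^2)$.
\end{lem}
\begin{proof}
For all real $y$ we have $L(e^{\langle y\rangle})\le Cy^2$ and $|f_b(e^{\langle y\rangle})-y|\le Cy^2$. Hence, by \eqref{ident},
\[
\big|L(\rho Ye^{\langle\varepsilon\eta\rangle})-L(\rho Y)-\varepsilon\eta\,\psi(\rho Y)\big|
\le C\varepsilon^2\eta^2\{\rho^a+|\psi(\rho)|\}\{Y^a+Y^b+|\psi(Y)|\}.
\]
Moreover $\eta^2\le C\{(V/Z)^{2\alpha}+(V/Z)^{6\alpha}\}$. By \eqref{mom}, the right-hand side has expectation $O(\varepsilon^2)$ under $G$. In the degenerate model its expectation is at most $C\varepsilon^2(1+\lambda)^{-2\alpha}$. Both claims follow.
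\end{proof}

For fixed $G$ and $\lambda\ge0$, define a signed measure $J$ on $(0,\infty)$ by
\begin{equation}\label{J}
J(k)=E\{\rho^ak(Z)\}+E\Big\{\psi(\rho)\int k(e^tZ)\,U(dt)\Big\}.
\end{equation}
By \eqref{U} and \eqref{mom}, $J$ is locally finite and $|J(k)|\le C\sup_x|k(x)|/\omega(x)$.

\begin{lem}\label{test}
Assume that $G$ preserves improvement. Let $k$ be continuous with compact support in $(0,\infty)$, and suppose that $E_\theta k(Z)\ge0$ for all $\theta\ge0$. Then $J(k)\ge0$ for every $\lambda\ge0$. In particular, $J$ is a nonnegative measure.
\end{lem}
\begin{proof}
Suppose that $J(k)<0$, and let $\kappa>0$. There is a real trigonometric polynomial $T$ such that
\[
|e^{2\alpha y}k(e^y)-T(y)|\le\kappa(e^{\alpha y}+e^{-\alpha y}),\qquad y\in\mathbb R .
\]
To obtain it, periodize the compactly supported function $e^{2\alpha y}k(e^y)$ with a sufficiently long period, and approximate the result uniformly within $\kappa$. Set $k_1(x)=x^{-2\alpha}T(\ln x)+2\kappa\omega(x)$, so that $\kappa\omega\le k_1-k\le3\kappa\omega$. For small $\kappa$ we then have $J(k_1)<0$, while $E_\theta k_1(Z)\ge C^{-1}(1+\theta)^{-\alpha}$ by \eqref{mom}.

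The function $k_1$ is a finite linear combination of powers $x^{-s}$ with $\operatorname{Re}s\in\{\alpha,2\alpha,3\alpha\}$. Define $\eta(w)$, for $w>0$, by replacing each $x^{-s}$ by $-w^{-s}/E\{\psi(Y)V^s\}$. The denominator equals $\Lambda(s)c_{01}^b\Gamma(\beta+s)/\Gamma(m)$, which is nonzero by \eqref{U}. The function $\eta$ is real, $|\eta|\le C\omega$, and
\[
-E\{\psi(Y)\eta(x/V)\}=k_1(x),\qquad -E\{Y^b\eta(x/V)\}=\int k_1(e^tx)\,U(dt).
\]
Thus $-E_\theta\{\psi(Y)\eta(W)\}=E_\theta k_1(Z)$ for $\theta\ge0$. By \eqref{ident}, $-E\{\psi(\rho Y)\eta(W)\}=J(k_1)$ under $G$.

Take $\varphi=e^{\langle\varepsilon\eta\rangle}$ with $\varepsilon$ small. Lemma \ref{pert} gives $RD_1(\theta)>0$ for all $\theta\ge0$, and $RD(\lambda)<0$. In (E), for $\theta<0$, the lack of memory property gives $RD_1(\theta)=e^\theta RD_1(0)>0$. So $G$ does not preserve improvement, a contradiction.
\end{proof}

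\begin{thm}\label{small}
In (N), let $0\le r<1$. No non-degenerate $G$ with $E\rho^{-m-1}<\infty$ preserves improvement.
\end{thm}
\begin{proof}
Suppose that $G$ does, and fix $\lambda>0$. Then $J\ge0$ and, for $0<s<1/2$,
\begin{equation}\label{mellin}
\int x^{-s}J(dx)=E\{\rho^aZ^{-s}\}+\frac{A(s)}{\Lambda(s)},\qquad A(s)=E\{\psi(\rho)Z^{-s}\}.
\end{equation}
We have $E_\theta Z^v\le C(1+\theta)^v$ for $v\ge0$, and $\rho^a+|\psi(\rho)|\le\rho^b(1+|\ln\rho|)$ for $\rho\le1$. The moment condition therefore makes both expectations analytic in $-\beta-1<\operatorname{Re}s<1/2$. Also $A(0)=0$. For $s<0$ we have $A(s)<0$, because $E_\theta Z^{-s}$ is then strictly increasing in $\theta$ and $G$ is non-degenerate.

The function $\Lambda$ has a simple zero at 0, is negative on $(-\beta-r,0)$, and has a pole at $-\beta-r$. On $(-\beta-1,-\beta-r)$ it is continuous, negative near the left endpoint, and tends to $+\infty$ at the right endpoint. Let $s_0$ be its largest zero in this interval. The right-hand side of \eqref{mellin} is then analytic on $(s_0,1/2)$ and tends to $-\infty$ as $s\downarrow s_0$.

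The part of the integral over $x<1$ is analytic for all $s<1/2$. Landau's theorem, applied to the part over $x\ge1$, shows that \eqref{mellin} holds on $(s_0,1/2)$. Its left-hand side is nonnegative, which is a contradiction.
\end{proof}

\begin{thm}\label{char}
In (N), the following are equivalent:

(a) every $G$ preserves improvement;

(b) every two-point $G$ preserves improvement;

(c) $s/\Lambda(s)$ is completely monotone on $(0,\infty)$.

\noindent If $m+b\ge1$, they hold if and only if $1\le a-b\le2$.
\end{thm}
\begin{proof}
In view of Theorem \ref{suff} and Lemma \ref{cm}, it remains to show that (b) implies (c). By Theorem \ref{small}, (b) implies $r>0$. So $U$ is given by \eqref{renewal}. It has no atoms, and $\sup_tU([t,t+1])<\infty$.

Fix $v>0$. Let $G$ put masses $\pi_1,\pi_2$ at $\rho_1=e^{v/2}$ and $\rho_2=e^{-v/2}$, chosen so that $E\psi(\rho)=0$. Let $k\ge0$ be continuous with compact support in $(0,\infty)$. Then $K(x)=\int k(e^tx)\,U(dt)$ is bounded and continuous. Apply Lemma \ref{test} to $k(x/\lambda)$ and let $\lambda\to\infty$. Since $Z/\lambda\to1/\rho$ in probability,
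\[
\sum_{i=1}^2\pi_i\rho_i^ak(1/\rho_i)+\pi_1\psi(\rho_1)\{K(1/\rho_1)-K(1/\rho_2)\}\ge0 .
\]
The left-hand side is the integral of $k$ with respect to a signed measure, which must therefore be nonnegative. The first term is its atomic part and the second its atomless part, so the second is nonnegative by itself. This says that $U$ minus its translate by $v$ is a nonnegative measure. Hence $(1-e^{-sv})/\{v\Lambda(s)\}$ is completely monotone. Letting $v\downarrow0$ gives (c).
\end{proof}

\begin{rem}
The proviso $m+b\ge1$ matters only when $r>2$, and there it cannot simply be deleted. For $r=3$, $Q(s)=s^2+3(\beta+1)s+3(\beta+1)^2-1$. This has negative real roots when $\beta\le2/\sqrt3-1$, so (c) holds in that case. The losses for which (a) holds at all sample sizes are exactly those with $1\le r\le2$.
\end{rem}

\begin{rem}[\textbf{scale equivariance is needed}]
Theorem \ref{suff} does not extend to all functions of $(S,X)$. In (N), take $\eta=-I(S>1,X<1)-\kappa W^{-\alpha}$ with $\kappa>0$. Since $E\{\psi(Y)I(S>1)\}\ge0$ in the degenerate model, Lemma \ref{pert} applies. Now let $G$ be a two-point distribution and let $\mu=0$. As $\sigma\to\infty$,
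\[
\sigma^{p/2}E\{\psi(\rho Y)I(S>1,X<1)\}\longrightarrow C\,E\{\psi(\rho)\rho^{-p/2}\}<0 ,
\]
with $C>0$. Choose $\sigma$ large, then $\kappa$ small, then $\varepsilon$ small. The estimator $\delta_\varepsilon$ improves on $\delta_{01}$ in the degenerate model but not under $G$.
\end{rem}

\begin{exam}[\textbf{standard losses}]
The losses $t-\ln t-1$, $(t-1)^2$, $1/t+\ln t-1$, $(1-1/t)^2$ and $t+1/t-2$ have $(a,b)$ equal to $(1,0)$, $(2,1)$, $(0,-1)$, $(-1,-2)$ and $(1,-1)$. Theorem \ref{suff} covers all of them. Brown's loss has $a=b=0$, and for the multivariate $t$ distribution $1/\rho$ is a gamma variable. So Theorem \ref{small} applies for any number of degrees of freedom.

Estimating $\sigma^q$ under the entropy or the quadratic loss amounts to estimating $\sigma$ with $r=|q|$. Improvement is thus always preserved for the variance and for the precision, but not for the standard deviation.
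\end{exam}

\begin{exam}[\textbf{non-monotone improved estimators}]
Let $\eta(w)=-w^{-\alpha}\{1+2\cos(v\ln w)\}$. We have $E\{\psi(Y)V^\alpha\}>0$, while $E\{\psi(Y)V^{\alpha+iv}\}\to0$ as $v\to\infty$. So Lemma \ref{pert} applies for large $v$. The resulting improved estimator has a factor $\varphi$ that crosses 1 infinitely often, and it is outside the scope of the earlier results. For $1\le r\le2$, Theorem \ref{suff} shows that $c_\tau\delta_\varphi$ improves on $\delta_0$ in every scale mixture of normal distributions.
\end{exam}

\section{Estimation of the scale parameter in scale mixtures of exponential distributions}\label{secE}

The reduction of Kourouklis (2026) works in the same way in (N) and (E). For arbitrary improved estimators the two models differ, since in (E) there is no favourable range of $r$.

\begin{thm}\label{expo}
In (E), for any $a\ge b$, no non-degenerate $G$ with $E\rho^{a-1}<\infty$ preserves improvement.
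\end{thm}
\begin{proof}
Suppose that $G$ does. By \eqref{J}, $J$ has the density
\[
h_\lambda(x)=E\{\rho^ah(x;\lambda/\rho)\}+\int e^{-t}E\{\psi(\rho)h(e^{-t}x;\lambda/\rho)\}\,U(dt),
\]
which is bounded by $E\rho^a+E|\psi(\rho)|/\Lambda(1)$. As $\lambda\downarrow0$, $h(\lambda y;\lambda/\rho)\to I(\rho y>1)$. Hence $h_\lambda(\lambda y)$ converges to
\[
H(y)=E\{\rho^aI(\rho y>1)\}+\int e^{-t}D(e^{-t}y)\,U(dt),\qquad D(y)=E\{\psi(\rho)I(\rho y>1)\}.
\]

Let $j\ge0$ be smooth with compact support in $(0,\infty)$, and put $k(x)=j(x/\lambda)-\lambda^{-1}j'(x/\lambda)$. Integration by parts gives $E_\theta k(Z)=j(\theta/\lambda)\ge0$. By Lemma \ref{test},
\[
\int_0^\infty\{\lambda j(y)-j'(y)\}h_\lambda(\lambda y)\,dy\ge0 .
\]
Letting $\lambda\downarrow0$ gives $\int j'H\le0$ for all such $j$. So $H$ agrees almost everywhere with a nondecreasing function.

Since $E\psi(\rho)=0$, we have $D\ge0$ and $D(y)\to0$ as $y\to\infty$. Thus $H(y)\to E\rho^a$, and therefore $H\le E\rho^a$ almost everywhere. That is,
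\[
\int e^{-t}D(e^{-t}y)\,U(dt)\le E\{\rho^aI(\rho y\le1)\}\quad\text{for almost all } y .
\]
Integrating over $y>0$ yields
\[
U([0,\infty))\int_0^\infty D(y)\,dy\le E\rho^{a-1}<\infty .
\]
But $U$ has infinite mass, and $D$ is positive near $y=1$ because $G$ is non-degenerate. This is a contradiction.
\end{proof}

\begin{exam}[\textbf{multivariate Lomax distributions}]
When $r\ge1$ we have $\rho^{a-1}\le\rho^a+\rho^b$, so the moment condition is automatic. Under the entropy and quadratic losses, then, every $G$ preserves improvement in (N) and no non-degenerate $G$ does in (E). For the multivariate Lomax distribution $1/\rho$ is a gamma variable, and Theorem \ref{expo} applies for all $a\ge b$ for which the risk is finite.
\end{exam}

\section{Estimation of $\ln\sigma$ and the entropy}\label{secH}

The Shannon or Renyi entropy of $S$ equals $\ln\sigma$ plus a known constant, which we denote by $e(1)$ under $G$ and by $e_1(1)$ in the degenerate model. Estimating it by $\ln\delta$ plus that constant under a loss $L_0(u)$ is the same problem as estimating $\sigma$ by $\delta$ under $L(t)=L_0(\ln t)$ (Kourouklis, 2026, Proposition 3.1). The usual estimators are $\ln\delta_0+e(1)$ and $\ln\delta_{01}+e_1(1)$.

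\begin{thm}
Consider the following statement: whenever $\ln\delta_\varphi+e_1(1)$ improves on the usual estimator of the entropy in the degenerate model, $\ln\delta_\varphi+\ln c_\tau+e(1)$ improves on the usual estimator under $G$.

(a) Let $L_0(u)=e^{qu}-qu-1$, $q\ne0$, be the Linex loss, and let $m+\min(q,0)\ge1$. In (N), the statement holds for every $G$ if and only if $1\le|q|\le2$.

(b) Let $L_0(u)=u^2$. In (N), the statement fails for every non-degenerate $G$ with $E\rho^{-m-1}<\infty$.

(c) In (E), under either loss, the statement fails for every non-degenerate $G$ with $E\rho^{-1}<\infty$.
\end{thm}
\begin{proof}
The Linex loss has $a=\max(q,0)$ and $b=\min(q,0)$, and the quadratic loss has $a=b=0$. Parts (a) and (b) are Theorems \ref{char} and \ref{small}. Part (c) is Theorem \ref{expo}, since $a\ge0$ gives $\rho^{a-1}\le\rho^a+\rho^{-1}$.
\end{proof}

We have considered only losses satisfying \eqref{ilio}. For other losses the question can be posed with $c_\tau$ replaced by the ratio $\delta_0/\delta_{01}$, and we have not settled it in that generality.

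\section*{References}
\begin{description}\small
\item Bobotas, P., Iliopoulos, G. and Kourouklis, S. (2012). Estimating the ratio of two scale parameters: a simple approach. \emph{Ann. Inst. Statist. Math.} 64, 343--357.
\item Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. \emph{Ann. Statist.} 2, 21--38.
\item Brown, L. D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. \emph{Ann. Math. Statist.} 39, 29--48.
\item Caballero, M. E., Pardo, J. C. and P\'erez, J. L. (2010). On Lamperti stable processes. \emph{Probab. Math. Statist.} 30, 1--28. arXiv:0802.0851.
\item Kourouklis, S. (2026). Brown's loss function and estimation of the scale parameter and the entropy in scale mixture models with unknown location. arXiv:2610.13460.
\item Kubokawa, T. (1994). A unified approach to improving equivariant estimators. \emph{Ann. Statist.} 22, 290--299.
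\item Kyprianou, A. E. and Rivero, V. (2008). Special, conjugate and complete scale functions for spectrally negative L\'evy processes. \emph{Electron. J. Probab.} 13, 1672--1701.
\item Maruyama, Y. (2026). Minimax simple Bayes estimators of a normal variance. arXiv:2603.00553.
\item Maruyama, Y. and Strawderman, W. E. (2013). Improved robust Bayes estimators of the error variance in linear models. \emph{J. Statist. Plann. Inference} 143, 1091--1097. arXiv:1004.0234.
\item Petropoulos, C. and Kourouklis, S. (2005). Estimation of a scale parameter in mixture models with unknown location. \emph{J. Statist. Plann. Inference} 128, 191--218.
\item Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions}, 2nd ed. De Gruyter, Berlin.
\item Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.} 16, 155--160.
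\item Stetk\ae r, H. (2013). \emph{Functional Equations on Groups}. World Scientific, Singapore.
\item Strawderman, W. E. (1974). Minimax estimation of powers of the variance of a normal population under squared error loss. \emph{Ann. Statist.} 2, 190--198.
\item Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\end{description}
\end{document}
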